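# The Receptive Field Needed to Recover a Pre-Trained Low-Rank Tensor Decomposition Without Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained low-rank tensor decomposition (PLTD) represents a multi-dimensional image by passing a frozen latent tensor plus a low-rank term through a convolutional transform. However, its known error bound is informative only when the observations far outnumber the parameters. We ask how large the receptive field must be for random entries to determine the low-rank term as soon as the count of unknowns allows. For an $n\times n$ image with a fixed number $q\ge2$ of bands, and for every rank $1\le r\le n$, the critical radius has order

$$R_*=\frac{\log n}{r}+\sqrt{\frac{\log n}{\log(2n/r)}}+\Big(\log\frac{n}{n-r+1}\Big)^{3/4}.$$

Specifically, above a constant multiple of $R_*$, exactly $r(2n-r)+1$ random entries determine the latent matrix uniquely with high probability, for almost every given wide analytic transform and frozen tensor. Below a smaller multiple, $r(2n-r)$ random entries leave at least $\sqrt n$ degrees of freedom, whatever the widths, weights and frozen tensor. We also treat oversampling at full rank, learned transforms and LeakyReLU activations.

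## I. Introduction

Color, multispectral and remote sensing images often have to be reconstructed from a small fraction of their entries. Tensor decompositions make this possible by describing an image with few unknowns, and recent decompositions place a neural network between these unknowns and the image. Fu, Han, Huang, Zhao and Meng [1] proposed PLTD,

$$\mathcal X=g_{\boldsymbol\theta}(\mathbf E\circ\mathbf c+\mathcal S),\qquad \mathbf E=\mathbf A\mathbf B. \tag{1}$$

Here $\mathcal S$ is a frozen tensor of pre-trained features, the rank-$r$ matrix $\mathbf E$ carries the instance-specific structure, and $g_{\boldsymbol\theta}$ is a convolutional network.

However, the theory in [1] sees the transform only as a cost. Its bound contains the fourth root of the number of parameters per observation, so it does not say when $\mathbf E$ is determined, and this term grows as layers are added. Yet layers should also help. Each entry of $\mathcal X$ depends on a whole window of $\mathbf E$, so an observation in a crowded region can be spent on an unknown some distance away. This suggests a question: *how large must the window be for no observation to be wasted?*

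Our contributions are as follows.

1. We give an exact formula for the number of degrees of freedom that an observation pattern leaves in $\mathbf E$.
2. We determine the critical receptive radius at every rank, up to constants. It is not monotone in the rank. At $r=n$, the setting used in [1], it has order $(\log n)^{3/4}$.
3. We prove that above this radius, a single entry beyond the dimension count gives global uniqueness.

Section II reviews earlier work and Section III fixes notation. Section IV states the results, Section V discusses them, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Completion of Shallow Low-Rank Models

Finite completability of a generic low-rank matrix is governed by a matroid [2]. At fixed rank, random sampling needs order $n\log n$ entries, because every row must be hit. Hamaguchi and Tanigawa [3] found the sharp leading term for CP tensors, and Yan et al. [4] reach order $nr\log n$ for incoherent matrices by convex optimization. For the analogous rigidity matroid, Lew, Nevo, Peled and Raz [5] found the threshold in fixed dimension. Peled and Peleg [6] came within a factor $1+o(1)$ of the dimension count in a range of growing dimensions. One measurement beyond the dimension suffices when measurements are drawn generically from a suitable variety [7].

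Nevertheless, these results concern either single entries of the low-rank object or independent generic measurements. The measurements in (1) are nonlinear, local and weight-shared.

### B. Recovery Through Neural and Local Transforms

Generative and untrained network priors have guarantees under Gaussian measurements [8], [9], and two-layer random convolutional generators can be inverted from part of their output [10]. The closest question that we know arises in quantum coding. Gullans et al. [11] ask what depth a local random circuit needs to reach erasure capacity, and they treat the planar case by heuristics and numerics. The exponent $3/4$ comes from the grid matching theorem of Leighton and Shor [12], [13] and its Gaussian counterpart [14], which we use as tools.

However, none of these works determines the receptive field required at the exact dimension count, or its dependence on a latent rank.

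## III. Notation and Preliminaries

Let $V=[n]^2$ be the set of pixels, and fix the number of bands $q\ge2$. A *line* is a row or a column of $V$. For $U\subset V$, let $N_R(U)$ be the set of pixels within $\ell_\infty$ distance $R$ of $U$. We use the same notation for sets of entries, through their pixels. For an observed set $\Omega\subset V\times[q]$, let $\mu(U)$ count its entries over $U$. By "$m$ random entries" we mean a uniform $m$-subset of $V\times[q]$. "With high probability" (w.h.p.) refers to $n\to\infty$, with $r=r(n)$ arbitrary. Throughout, $d=r(2n-r)$.

**Definition 1 (Transform [1]).** The transform has $L\ge2$ zero-padded convolutional layers with $k\times k$ kernels, where $k\ge3$ is odd. Its channel numbers are $c_0,\dots,c_L$, with $c_L=q$. An activation $\sigma$ follows every layer but the last. The *receptive radius* is $R=L(k-1)/2$. We call the transform *analytic* if $\sigma$ is real analytic on $\mathbb R$ and not affine, as are softplus, GELU and tanh. We call it *wide* if

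$$c_0,\dots,c_{L-1}\ge q(2R+1)^2\quad\text{and}\quad c_0\ge c_1>k^2(2c_2+1).$$

For $k=3$, widths $O(R^2)$ suffice. *Generic* means for Lebesgue-almost every parameter $(\boldsymbol\theta,\mathbf c,\mathcal S,\mathbf A,\mathbf B)$.

**Definition 2 (Completion Matroid [2]).** For $\mathbf A\in\mathbb R^{n\times r}$ and $\mathbf B\in\mathbb R^{r\times n}$ of rank $r$, the tangent space $\mathbb T=\{\dot{\mathbf A}\mathbf B+\mathbf A\dot{\mathbf B}\}$ has dimension $d$. For $F\subset V$, let $\rho(F)$ be the largest dimension of $\mathbb T|_F$ over all $(\mathbf A,\mathbf B)$. This value is attained generically. The closure $\operatorname{cl}F$ consists of the pixels whose addition does not increase $\rho(F)$.

The function $\rho$ is invariant under row and column permutations. For $|I|,|J|\ge r$ we use two standard facts.

- **(F1)** $\rho(I\times J)=r(|I|+|J|-r)$.
- **(F2)** A closed set containing $I\times J$ and $r$ pixels of $\{i\}\times J$ contains $\{i\}\times J$. The same holds for columns.

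**Definition 3 (Defect).** The *defect* of $\Omega$ is $d$ minus the rank of the derivative of $(\mathbf A,\mathbf B)\mapsto\mathcal X|_\Omega$.

For a generic analytic transform, the defect is the local dimension of the set of rank-$r$ latent matrices that fit the observations. In particular, defect zero means that $\mathbf E$ is locally unique.

## IV. Main Results

We first treat arbitrary patterns, then random patterns, and finally two features of the implementation in [1].

### A. The Defect Formula

Define

$$\Delta_R(\Omega)=\max_{T\subset\Omega}\big\{d-\rho(N_R(T))-|\Omega\setminus T|\big\}=\max_{M\subset V}\big\{d-\rho(V\setminus M)-\mu(N_R(M))\big\}. \tag{2}$$

To see that the maxima agree, take $M=V\setminus N_R(T)$ in one direction, and let $T$ be the entries outside $N_R(M)$ in the other. The quantity $\Delta_R$ is nonnegative and nonincreasing in $R$.

**Theorem 1 (Defect Formula).** *For any transform of radius $R$, the defect is at least $\Delta_R(\Omega)$ wherever the transform is differentiable. For a generic wide analytic transform, it equals $\Delta_R(\Omega)$ for every $\Omega$.*

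Thus each observation acts like one entry of $\mathbf E$, chosen as favorably as possible inside its window.

### B. The Critical Receptive Radius

**Theorem 2 (Critical Radius).** *There are constants $\kappa,C>0$, depending only on $q$, with the following property. Let $1\le r\le n$ and*

$$R_*=\frac{\log n}{r}+\sqrt{\frac{\log n}{\log(2n/r)}}+\Big(\log\frac{n}{n-r+1}\Big)^{3/4}.$$

*(i) Let $R\ge CR_*$, and let the transform be generic, wide and analytic. Then w.h.p. $d$ random entries have defect zero. Moreover, w.h.p. $d+1$ random entries determine $\mathbf E$ among all matrices of rank at most $r$, given $(\boldsymbol\theta,\mathbf c,\mathcal S)$.*

*(ii) Let $1\le R\le\kappa R_*$. Then w.h.p. $d$ random entries have defect at least $\sqrt n$, simultaneously for all widths, activations and points of differentiability. Hence any fewer than $\sqrt n$ further entries still leave a positive defect.*

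Each term of $R_*$ corresponds to a different obstruction.

| Rank | Order of $R_*$ | Obstruction |
|---|---|---|
| $r\le\log n$ | $(\log n)/r$ | unobserved stripes |
| $\log n\le r\le n^{0.99}$ | $1$ | none beyond a constant radius |
| $r=\lfloor n/2\rfloor$ | $(\log n)^{1/2}$ | small overcrowded squares |
| $r=n$ | $(\log n)^{3/4}$ | density fluctuations over many scales |

At full rank we can also quantify what oversampling buys.

**Theorem 3 (Oversampling).** *Let $r=n$, and take $(1+\epsilon)n^2$ random entries with $0\le\epsilon\le1/2$. The two defect statements of Theorem 2 hold with $R_*$ replaced by*

$$\sqrt{\log n}+\big(\log\min\{n,1/\epsilon\}\big)^{3/4}.$$

### C. Learned Transforms and LeakyReLU

**Corollary 1.** *In Theorem 2(i), suppose that the $P$ scalar parameters in $(\boldsymbol\theta,\mathbf c)$ are also unknown. For large $n$, given $d+s$ random entries, the expected fraction of missing entries that are not locally determined is at most $(P+1)/(s+1)$.*

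With $k=3$ one can take $P=O(\log^5n)$, so a polylogarithmic surplus makes this fraction vanish.

**Corollary 2.** *Let $\sigma$ be LeakyReLU with slope in $[0,1)$. Let $R\ge CR_*$ and $c_0,\dots,c_{L-1}\ge q(2R+1)^2\lceil3\log_2n\rceil$. For large $n$, at almost every point of some nonempty open set of parameters, $d$ random entries have defect zero with probability at least $1-2/n$.*

## V. Discussion

### A. Role of the Frozen Latent Tensor

In the proof of Theorem 1, $\mathcal S$ sets the slopes of the activations separately at each pixel, which undoes weight sharing in the Jacobian. For an affine activation, $\mathcal S$ drops out of the Jacobian and the formula fails.

To see this, let $r=n$ and observe two bands on an interior square of side $2R+1$. The variation of band $a$ is a convolution $w_a*\dot{\mathbf E}$. The cross-relation $w_2*(w_1*\dot{\mathbf E})=w_1*(w_2*\dot{\mathbf E})$ of [15] therefore makes these observations dependent. On the other hand, dilating a subset of the square by $R$ multiplies its size by at least $5/3$ in each direction. Hence $|N_R(T)|\ge|T|$ for all $T\subset\Omega$, and (2) would predict independence.

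### B. The Reported Experiments

The experiments in [1] use full rank, so determining $\mathbf E$ requires a sampling rate of at least $1/q$. Among their random-sampling tests, only the multispectral ones at $5\%$ and $10\%$ meet this count. In the others, the data alone do not select the reported solution. Their low-rank-only model gains about 12 dB between $2\%$ and $5\%$, which is consistent with the count $1/31$.

### C. Limitations

The results concern identifiability and give no algorithm or noise bound. Exact uniqueness is proved for a given transform. We do not verify that actual pre-trained features are generic, and we do not know whether bounded widths suffice at every rank.

## VI. Conclusion

We determined, at every rank, the order of the receptive radius at which PLTD wastes no random observation. The radius is at most logarithmic, and it is bounded over a wide range of ranks. Stable and efficient recovery near this count remains open.

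## Appendix: Proofs of the Theorems

We first list the published tools, then prove the algebraic and probabilistic lemmas, and finally combine them. Throughout, $n$ is large and constants $C$ may change from line to line.

**Lemma 1 (Known Results).**

*(a) (Rado's theorem, in the form of [16].) Given sets $N_\omega$, $\omega\in\Omega$, in a matroid, the largest number of them having distinct representatives that form an independent set is $\min_{T\subset\Omega}\{\rho(\bigcup_{\omega\in T}N_\omega)+|\Omega\setminus T|\}$.*

*(b) [12], [13] Take $N\ge2$ independent uniform points in $[0,1]^2$. With probability at least $1-Ce^{-(\log N)^{3/2}/C}$, their empirical measure can be transported to Lebesgue measure with all displacements at most $C(\log N)^{3/4}/\sqrt N$.*

*(c) [14, Thm. 1.6] Let $\zeta_z$ be independent standard Gaussians on $\{-K,\dots,K\}^2$, $K\ge3$. Then $\mathbb E\max_D|\partial D|^{-1}\sum_{z\in D}\zeta_z\ge(\log K)^{3/4}/C$. Here $D$ ranges over connected subsets containing the origin, and $\partial D$ is the edge boundary in $\mathbb Z^2$.*

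*(d) [17] A binomial variable $Y$ can be coupled with a standard Gaussian $\zeta$ so that $\mathbb E|Y-\mathbb EY-\sqrt{\operatorname{Var}Y}\,\zeta|\le C$.*

*(e) [18] For an $N\times r$ standard Gaussian matrix, each of the events $s_{\max}>\sqrt N+\sqrt r+t$ and $s_{\min}<\sqrt N-\sqrt r-t$ has probability at most $e^{-t^2/2}$.*

For a binomial $Y$ with mean $y$, we also use the Chernoff bounds $\mathbb P(|Y-y|\ge t)\le2e^{-t^2/(2y+t)}$ and $\mathbb P(Y\ge t)\le(ey/t)^t$.

### A. Local and Global Algebra

**Proof of Theorem 1.** The entries in $T$ depend only on $\mathbf E|_{N_R(T)}$. So the Jacobian has rank at most $\rho(N_R(T))+|\Omega\setminus T|$, which gives the inequality. Its minors are analytic in the parameters, so for equality it suffices to attain the bound at one point for each $\Omega$.

Let $\mathbf c$ be the all-ones vector. Reserve one channel in each of layers $0,\dots,L-1$ for every pair $(j,a)\in\{-R,\dots,R\}^2\times[q]$. Write $j$ as a sum of $L$ kernel offsets whose coordinates never oppose those of $j$ in sign. Let channel $(j,a)$ read only its predecessor, at these successive offsets, and let the last layer add it to band $a$. Set all other weights to zero. Up to a constant caused by padding,

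$$\mathcal X(x,a)=\sum_{y\in N_R(x)}\psi\big(\mathbf E(y)+\mathcal S(y,(y-x,a))\big). \tag{3}$$

Here $\psi=\psi_{L-1}$, where $\psi_1=\sigma$ and $\psi_l=\sigma(w_l\psi_{l-1})$ for scalar weights $w_l$.

We can keep every $\psi_l$ non-affine. Otherwise $\sigma(w\psi_{l-1})$ is affine for all $w$. Expanding in $w$ then shows that $\psi_{l-1}^p$ is a nonconstant affine function for some $p\ge2$. This is impossible, because such a function has a simple zero.

Fix generic $(\mathbf A,\mathbf B)$. By (3), the Jacobian row of an entry $\omega$ is the functional $\mathbf Z\mapsto\sum_{y\in N_R(\omega)}t_{\omega,y}\mathbf Z(y)$ on $\mathbb T$. Each $t_{\omega,y}$ is a value of $\psi'$ controlled by its own entry of $\mathcal S$, so these coefficients range independently over an interval.

By Lemma 1(a), $d-\Delta_R(\Omega)$ of the windows have independent representatives. Formally put $t_{\omega,y}=1$ on these pairs and $0$ elsewhere. This shows that some minor of order $d-\Delta_R(\Omega)$ is a nonzero polynomial in $t$. It is therefore nonzero for some $\mathcal S$. ∎

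The next proof combines Connelly's stress argument [19] with Sontag's dimension count [20].

**Lemma 2.** *Let $|\Omega|=d+1$, with $\Delta_R(\Omega\setminus\{\omega\})=0$ for every $\omega\in\Omega$. For a generic wide analytic transform, every $\mathbf E'$ of rank at most $r$ that fits the observations agrees with $\mathbf E$ on $N_R(\Omega)$.*

*Proof.* We use four generic properties.

(G1) The Jacobian rows indexed by $\Omega$ have a single linear dependence, and all its coefficients are nonzero. This follows from Theorem 1.

(G2) For each pixel $y$, the gradients of the entries over $N_R(y)$ with respect to $\mathcal S(y,:)$ are independent. This holds in (3) wherever $\psi'\ne0$.

(G3) The first convolution is surjective. This holds for a coordinate projection, since $c_0\ge c_1$.

For the fourth property, fix a pixel $y$ and call $N_{(k-1)/2}(y)$ its patch. For each $j\le c_1$, let $z_j$ be the pre-activation of the first-layer unit $(y,j)$. Let $u_j$ be the gradient of $z_j$ with respect to $\mathbf E$ on the patch, and let $w_j$ be the vector of second-layer weights leaving that unit.

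(G4) There is no triple $(e,\delta,\delta')$ with $e\ne0$ and $\delta\ne0$ such that

$$\sigma'(z_j)\langle w_j,\delta\rangle-\sigma'(z_j+\langle u_j,e\rangle)\langle w_j,\delta'\rangle=0\quad\text{for all }j\le c_1. \tag{4}$$

To prove (G4), regard the left side as an analytic function of $v_j=(z_j,u_j,w_j)$. It is not identically zero, since varying $u_j$ would force $\delta'=0$ and then $\delta=0$. So at any zero, some partial derivative in $v_j$, possibly of order zero, vanishes and has nonzero $v_j$-gradient. The solutions of (4) in all variables therefore lie in countably many manifolds of codimension $c_1$. The triple has at most $k^2(2c_2+1)<c_1$ coordinates, so these manifolds project to a null set of tuples $(v_j)$. The map from parameters to $(v_j)$ is a submersion when $\mathbf c\ne0$ and (G3) holds. This proves (G4).

Now let $\mathbf E'$ range over the manifold of matrices of a fixed rank $r'\le r$. Put $\mathcal H=\mathbf E\circ\mathbf c+\mathcal S$, $\mathcal H'=\mathbf E'\circ\mathbf c+\mathcal S$ and $\Psi=(g_{\boldsymbol\theta}(\mathcal H')-g_{\boldsymbol\theta}(\mathcal H))|_\Omega$. The zeros of $\Psi$ at which its derivative in the parameters is surjective form a manifold of codimension $d+1$. Since $\mathbf E'$ has at most $d$ degrees of freedom, this manifold projects to a null set of parameters.

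So for generic parameters, each solution $\mathbf E'$ admits a nonzero $\lambda\in\mathbb R^\Omega$ annihilating that derivative. The derivative in $(\mathbf A,\mathbf B)$ and (G1) show that $\lambda$ has no zero coordinate. Put $\Phi=\langle\lambda,g_{\boldsymbol\theta}(\cdot)|_\Omega\rangle$. The derivative in $\mathcal S$ gives $\nabla\Phi(\mathcal H)=\nabla\Phi(\mathcal H')$. By (G3), the gradients with respect to the first-layer pre-activations also agree. At a pixel $y$ this is exactly (4), where $e$ is $\mathbf E'-\mathbf E$ on the patch, and $\delta,\delta'$ are the gradients with respect to the second-layer pre-activations on the patch.

Let $y_0\in N_R(\Omega)$. By (G2), $\nabla\Phi(\mathcal H)(y_0,:)\ne0$. Hence $\delta\ne0$ on some patch containing $y_0$, and (G4) gives $e=0$ on that patch. ∎

### B. Rank Estimates

In the next lemma, part (a) uses random orderings as in [21], and part (b) adapts the rank-sparsity argument of [22].

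**Lemma 3.** *There is a constant $\gamma\in(0,1/10)$ such that the following hold for all $F\subset V$.*

*(a) If $F$ has $D_\ell$ pixels on line $\ell$, then $\rho(F)\ge\sum_\ell rD_\ell/(D_\ell+2r)$.*

*(b) Let $r\le\gamma n$ and $|I|,|J|\ge n/2$. If $F$ misses at most $\gamma n$ pixels in each line of $I\times J$, then $I\times J\subset\operatorname{cl}F$.*

*(c) With $h=\min\{r,n-r\}$,*

$$\rho(F)\ge\frac d{n^2}|F|+\frac{h^2}{4n^2}\min\{|F|,|V\setminus F|\}.$$

*Proof.* (a) Order the $2n$ lines at random. For each line, select as many pixels of $F$ as possible, up to $r$, among those where it crosses earlier lines. The selected Jacobian rows are block triangular. Each diagonal block consists of at most $r$ rows of $\mathbf A$ or columns of $\mathbf B$, so the selection is independent.

On a line with $D$ pixels of $F$, the number of earlier crossings is uniform on $\{0,\dots,D\}$. The expected contribution is $D/2$ if $D\le r$, and $r-\frac{r(r+1)}{2(D+1)}$ otherwise. Both are at least $rD/(D+2r)$.

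(b) Work on the submatrix $I\times J$ with Gaussian factors. Apply Lemma 1(e) with $t=\sqrt n/8$, and take a union bound over at most $(e/\gamma)^{\gamma n}$ subsets. For small $\gamma$, we obtain $\mathbf A$ with $s_{\min}\ge\sqrt n/2$ whose submatrices of at most $\gamma n$ rows have norm at most $\sqrt n/4$. So restricting a vector of its column space to at most $\gamma n$ coordinates at least halves the norm. Choose $\mathbf B^\top$ likewise.

Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf A$. A tangent vector is an orthogonal sum $\mathbf Z=\mathbf Z_1+\mathbf Z_2$, where $\mathbf Z_1=\Pi\mathbf Z$ and the rows of $\mathbf Z_2$ lie in the row space of $\mathbf B$. If $\mathbf Z$ vanishes on $F$, then

$$\|\mathbf Z\|\le\tfrac12(\|\mathbf Z_1\|+\|\mathbf Z_2\|)\le\|\mathbf Z\|/\sqrt2$$

in Frobenius norm. Hence $\mathbf Z=0$, and $F\cap(I\times J)$ has the rank given in (F1).

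(c) Let the rows of $\mathbf A$ be $e_1,\dots,e_r,e_1,\dots,e_h,0,\dots,0$, and let $\mathbf B=\mathbf A^\top$. The pixels in the first $r$ rows or first $r$ columns form a basis at this point. For $i,j\le h$, tangent vectors satisfy

$$\mathbf Z(i,j)+\mathbf Z(r+i,r+j)=\mathbf Z(r+i,j)+\mathbf Z(i,r+j).$$

So replacing $(i,j)$ by $(r+i,r+j)$, for any collection of these $h^2$ pairs, gives another basis.

Now permute rows and columns at random. Each of these bases meets $F$ in $d|F|/n^2$ pixels in expectation. The best choice of replacements exceeds the average choice by half the number of pairs split by $F$.

Each pair is a uniform pair of pixels in different rows and different columns. The corresponding random walk on $V$ has second largest eigenvalue $(n-1)^{-2}\le1/4$. With $\phi=|F|/n^2$, a pair is therefore split with probability at least $\frac32\phi(1-\phi)\ge\frac12\min\{\phi,1-\phi\}$. ∎

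### C. Sufficiency of the Radius

We may work with independent samples, by Hoeffding's coupling [23]. Draw $m$ entries independently, and extend the distinct ones uniformly to an $m$-set $\Omega$. Then $\Omega$ is uniform, and given $\Omega$, each of its entries has expected multiplicity one. The second form of (2) is convex in $\mu$, so Jensen's inequality gives

$$\mathbb E\Delta_R(\Omega)\le n^2\,\mathbb P(\Delta_R>0\text{ for }m\text{ independent uniform pixels}). \tag{5}$$

Fix $\eta>0$ sufficiently small in terms of $\gamma$, and put $\gamma_0=\eta^2/1000$.

**Lemma 4.** *Let $\mu$ count $m$ independent uniform pixels, where $\gamma_0n^2\le m\le2n^2$. Let $0\le\tau\le\gamma_0/2$ and $R\ge C\big(\sqrt{\log n}+(\log\min\{n,1/\tau\})^{3/4}\big)$. With probability at least $1-n^{-5}$, every $M\subset V$ satisfies*

$$\mu(N_R(M))\ge\frac m{n^2}|M|-\tau\min\{|M|,|V\setminus M|\}.$$

*Proof.* Put $\ell=\min\{n,\lceil\tau^{-1}e^{C_1(\log n)^{2/3}}\rceil\}$ with $C_1$ large. Partition $V$ into rectangles $Q$ with sides in $[\ell,2\ell]$. With probability at least $1-n^{-6}$, every density $\mu(Q)/|Q|$ is within $\tau$ of $m/n^2$. This is automatic if $\ell=n$. Otherwise each rectangle fails with probability at most $2e^{-\tau^2\ell^2/5}$.

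Condition on the counts, and move each sample to a uniform point of its pixel. Apply Lemma 1(b) in each rectangle, where the count has order $\ell^2$. Each application fails with probability at most $Ce^{-(\log\ell)^{3/2}/C}\le n^{-8}$.

So $\mu$ can be transported, within distance $C(\log\ell)^{3/4}\le R$, to the measure $\nu$ of density $\mu(Q)/|Q|$ on each $Q$. Hence $\mu(N_R(M))\ge\nu(M)=m-\nu(V\setminus M)$. Apply the density bound to both expressions. ∎

For small ranks, the next proof follows the scheme of [5], [6], which passes from a dense closure to a large complete piece and then extends it. Here the scheme must hold for all subsets of the sample at once.

**Lemma 5.** *If $R\ge CR_*$, then $d$ independent uniform pixels satisfy $\Delta_R=0$ with probability at least $1-n^{-5}$.*

*Proof.* First suppose that $r>\gamma_0n$. Put $\tau=\min\{h^2/(4n^2),\gamma_0/2\}$, so that $\min\{n,1/\tau\}\le C(n/(n-r+1))^2$. Lemma 4 and Lemma 3(c) give $\mu(N_R(M))\ge d-\rho(V\setminus M)$ for all $M$, as required.

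Now let $r\le\gamma_0n$. With $C_2$ large in terms of $\eta$, put

$$b=\Big\lceil C_2\Big(\frac{\log n}r+\sqrt{\frac{\log n}{\log(2n/r)}}\Big)\Big\rceil,$$

and assume $R\ge2b$. Divide the rows, and also the columns, into *strips* of between $b$ and $2b$ consecutive lines. A row strip and a column strip meet in a *block*. For an index set $T\subset[d]$, let $F_T$ be the union of the blocks containing its samples. Since $F_T\subset N_R(T)$, it suffices to prove that $\rho(F_T)\ge|T|$ for every $T$.

For a set $\Sigma$ of strips, let $w(\Sigma)$ be $r$ times its number of lines, and let $u(\Sigma)=w(\Sigma)/(2rn)$. Let $e(\Sigma)$ count the samples with both strips in $\Sigma$. Split $[d]$ into two halves, and let $T_1$ be the part of $T$ in the first half. We claim that each of the following events fails with probability at most $n^{-6}$.

- **(E1)** Every block contains at most $\eta b^2$ samples.
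- **(E2)** Every $\Sigma$ satisfies $e(\Sigma)\le(u(\Sigma)+\eta)w(\Sigma)$.
- **(E3)** Every strip $s$ contains at least $(1-2\eta)w(s)$ samples from each half.
- **(E4)** If $|T|\ge(1-5\eta)d$ and $\rho(F_{T_1})\ge(1-12\eta)d$, then $\operatorname{cl}F_T$ misses at most $\gamma^2n^2$ pixels.

For (E1), a block has mean count at most $8b^2r/n$. It fails with probability at most

$$(8er/\eta n)^{\eta b^2}\le(r/2n)^{\eta b^2/2}\le n^{-\eta C_2^2/2}.$$

For (E2), the mean is at most $u(\Sigma)w(\Sigma)$, so $\Sigma$ fails with probability at most $2e^{-\eta^2w(\Sigma)/3}\le n^{-10|\Sigma|}$. For (E3), the mean lies between $(1-\eta)w(s)$ and $w(s)$, and the same bound applies. Union bounds finish these three cases.

For (E4), fix $T$ and condition on the first half. Reveal the remaining samples of $T$, of which there are at least $d/3$. While the closure misses more than $\gamma^2n^2$ pixels, each new sample raises the rank with probability at least $\gamma^2$. The rank can rise at most $12\eta d\le\gamma^2d/6$ times. So $T$ fails with probability at most $2e^{-\gamma^2d/30}$. There are at most $(e/5\eta)^{5\eta d}\le e^{\gamma^2d/60}$ choices of $T$, and $d\ge n$.

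Assume (E1)–(E4), and suppose that $\rho(F_T)<|T|$ for some $T$.

*Step 1: $T$ contains almost all samples.* Suppose that an index set $T'$ has $t_s$ samples in strip $s$. By (E1), each line of $s$ contains at least $t_s/(\eta b)$ pixels of $F_{T'}$. Lemma 3(a) gives

$$\rho(F_{T'})\ge\sum_s\frac{w(s)\,t_s}{t_s+2\eta w(s)}\ge\sum_s\min\{t_s,(1-2\eta)w(s)\}. \tag{6}$$

Take $T'=T$, and let $\Sigma$ be the set of strips with $t_s>(1-2\eta)w(s)$. Let $e_T$ count the samples of $T$ with both strips in $\Sigma$. By (6), $\rho(F_T)\ge(1-2\eta)w(\Sigma)+|T|-e_T$, so $e_T>(1-2\eta)w(\Sigma)$. Then (E2) forces $u(\Sigma)>1-3\eta$. Hence $|T|\ge e_T\ge(1-5\eta)d$.

*Step 2: the closure contains a large rectangle.* Apply (6) to $T_1$. Each omitted sample affects two strips, so (E3) gives

$$\rho(F_{T_1})\ge(1-2\eta)2rn-10\eta d\ge(1-12\eta)d.$$

By (E4), at most $\gamma n$ rows and $\gamma n$ columns have more than $\gamma n$ pixels outside $\operatorname{cl}F_T$. By Lemma 3(b), the remaining lines form a rectangle inside $\operatorname{cl}F_T$. Enlarge it to a maximal such rectangle $I\times J$. The closure is invariant under permutations of lines within a strip, so $I$ and $J$ are unions of strips.

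*Step 3: counting the omitted samples.* Let $\Sigma$ now consist of the strips outside $I$ and $J$. Then $u(\Sigma)\le\gamma$, and (F1) gives $d-\rho(F_T)\le w(\Sigma)$. By (E2) and (E3), at least $(2-6\eta-2\gamma)w(\Sigma)$ samples have exactly one strip in $\Sigma$.

By (F2) and maximality, each strip in $\Sigma$ contains fewer than $r/b$ blocks of $F_T$ whose other strip is outside $\Sigma$. By (E1), at most $\eta w(\Sigma)$ of the samples just counted belong to $T$. Therefore

$$d-|T|\ge(2-7\eta-2\gamma)w(\Sigma)\ge d-\rho(F_T),$$

which is a contradiction. ∎

The next lemma passes from redundancy to uniqueness, in the spirit of [24].

**Lemma 6.** *Let $R\ge CR_*$, and let $\Omega$ consist of at least $d$ random entries. Then w.h.p. a generic $\mathbf E=\mathbf A\mathbf B$ is the only matrix of rank at most $r$ with its values on $N_R(\Omega)$.*

*Proof.* By the coupling, $\Omega$ contains $d$ independent samples. If $r>n/4$, a union bound shows that $N_R(\Omega)=V$ w.h.p. So let $r\le n/4$, and put $F=N_{R-1}(\Omega)$. By Lemma 5, w.h.p. $\rho(F)=d$. In particular, $F$ has at least $r$ pixels in every line.

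Put $n'=\lfloor n/2\rfloor$ and $I=\{1,3,\dots,2n'-1\}$. W.h.p. at least $r(2n'-r)$ samples lie in $[2n']^2$, and $x\mapsto\lceil x/2\rceil$ sends them to independent uniform pixels of $[n']^2$. By Lemma 5 at size $n'$, w.h.p. their $R'$-neighborhood has full rank, for some $R'=O(R_*)$.

Every column belongs to a set $J=\{j_1<\dots<j_{n'}\}$ with $|j_t-2t|\le1$. Since $R\ge2R'+3$, the copy of that neighborhood in $I\times J$ lies in $F$. Thus $F\cap(I\times[n])$ has full rank in $I\times[n]$.

Restriction to these pixels is therefore generically finite on the variety of $I\times[n]$ matrices of rank at most $r$. By dimension, its generic fiber contains no matrix of smaller rank. So the row space $W'$ of any completion $\mathbf E'$ belongs to a finite list that depends only on $\mathbf B$ and the rows of $\mathbf A$ in $I$. Let the rows of $\mathbf B'$ be a basis of $W'$.

For even $i$, let $\Gamma_i=\{j:(i,j)\in N_R(\Omega)\}$. The row $\mathbf a_i$ of $\mathbf A$ is generic relative to the list, and $\mathbf a_i\mathbf B_{\Gamma_i}\in W'|_{\Gamma_i}$. This linear condition must then hold for every $\mathbf a_i$. Hence $\mathbf B_{\Gamma_i}=\mathbf G_i\mathbf B'_{\Gamma_i}$ for some $r\times r$ matrix $\mathbf G_i$.

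The sets $\Gamma_i$ cover $[n]$, and $\Gamma_i\cap\Gamma_{i+2}$ contains the $r$ or more columns that $F$ meets in row $i+1$. So all $\mathbf G_i$ coincide, and $W'$ is the row space of $\mathbf B$. Every row of $\mathbf E'-\mathbf E$ lies in this space and has at least $r$ zeros, so it vanishes. ∎

### D. Density Fluctuations

**Lemma 7.** *There is a constant $\kappa_0>0$ with the following property. Let $1<\xi\le n$ and $1\le R\le\kappa_0(\log\xi)^{3/4}$. Observe entries independently with probability $p$, where $|qp-1|\le3\xi^{-2/3}$. Then w.h.p. there are at least $\sqrt n$ disjoint sets $U$ with $\mu(U)>|N_R(U)|$, and at least $\sqrt n$ disjoint sets $M$ with $\mu(N_R(M))<|M|$.*

*Proof.* A small $\kappa_0$ forces $\xi$ to be large. Put $K=\lfloor\xi^{1/10}\rfloor$ and $s=K^2\ge R$. Consider a window of $(2K+1)^2$ square cells of side $s$. The cell counts $Y_z$ are independent binomials with $|\mathbb EY_z-s^2|\le3$ and variance $vs^2$, where $v\ge1/4$. By Lemma 1(d), there are independent standard Gaussians $\zeta_z$ with

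$$\mathbb E\sum_z|Y_z-s^2-\sqrt v\,s\zeta_z|\le Cs.$$

The maximum in Lemma 1(c) is $\frac14$-Lipschitz in $\zeta$, because $|\partial D|\ge4\sqrt{|D|}$. By Gaussian concentration and Markov's inequality, with probability at least $1/2$ there is a set $D$ of cells whose union $U$ satisfies

$$\mu(U)-|U|\ge s|\partial D|\big((\log K)^{3/4}/C-C\big)>6Rs|\partial D|.$$

At most $2R(s+2R)|\partial D|\le6Rs|\partial D|$ pixels lie within distance $R$ of the boundary of $U$. Hence $\mu(U)>|N_R(U)|$.

Replacing $\zeta$ by $-\zeta$ gives, with probability at least $1/2$, a union with $|U|-\mu(U)>6Rs|\partial D|$. In that case take $M=U\setminus N_R(V\setminus U)$.

The windows have side at most $3n^{0.3}$, so $V$ contains $n$ disjoint ones. Their counts are independent, and the lemma follows. ∎

### E. Proofs of the Remaining Results

**Proof of Theorem 2.** (i) By Lemma 5 and (5), $d$ random entries satisfy $\mathbb E\Delta_R\le n^{-3}$. Theorem 1 gives the first claim. For $d+1$ random entries, a union bound verifies the hypothesis of Lemma 2 with probability at least $1-(d+1)n^{-3}$. Lemmas 2 and 6 then give uniqueness.

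(ii) W.h.p., $m\ge n$ random entries can be placed between two sets $\Omega^-\subset\Omega\subset\Omega^+$ that contain entries independently with probabilities $p^\pm=(m\pm m^{2/3})/(qn^2)$. For $m\le3n^2/2$ we have $1-p^+\ge e^{-2p^+}$.

Take $m=d$. If $t$ disjoint sets $U$ satisfy $\mu(U)>|N_R(U)|$, then the entries $T$ over their union give $\Delta_R\ge|T|-|N_R(T)|\ge t$. One of the three terms of $R_*$ is at least $R/(3\kappa)$, so there are three cases. We take $\kappa$ small.

*Case 1: $R\le3\kappa(\log n)/r$.* A stripe of $2R+1$ rows avoids $\Omega^+$ with probability at least $e^{-24rR}\ge n^{-1/4}$. So w.h.p. $\lceil\sqrt n\rceil$ disjoint stripes are empty. Their middle rows miss $N_R(\Omega)$, and (F1) gives $\Delta_R\ge r\sqrt n$.

*Case 2: $R^2\le9\kappa^2\log n/\log(2n/r)$.* A square $U$ of side $5R$ has its first two bands entirely in $\Omega^-$ with probability at least $(r/2qn)^{50R^2}\ge n^{-1/2}$. Then $\mu(U)\ge50R^2>49R^2\ge|N_R(U)|$. W.h.p. at least $\sqrt n$ disjoint squares have this property.

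*Case 3: $R\le3\kappa(\log\xi)^{3/4}$, where $\xi=n/(n-r+1)$.* Here $|qp^--1|\le\xi^{-2}+n^{-2/3}$, so Lemma 7 applies to $\Omega^-$.

In every case $\Delta_R\ge\sqrt n$, and Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** For $r=n$ we have $\Delta_R=\max_M\{|M|-\mu(N_R(M))\}$. Sufficiency follows from (5) and Lemma 4 with $\tau=\min\{\epsilon,\gamma_0/2\}$.

For necessity, it suffices to find $\sqrt n$ disjoint sets $M$ with $\mu(N_R(M))<|M|$ and take their union. If $R\le2\kappa\sqrt{\log n}$, a square of side $2R+1$ avoids $\Omega^+$ with probability at least $e^{-28R^2}\ge n^{-1/2}$. The centers of disjoint empty squares give the required sets. Otherwise, apply Lemma 7 to $\Omega^+$ with $\xi=\min\{n,1/\epsilon\}$. ∎

**Proof of Corollary 1.** Consider the Jacobian in $(\boldsymbol\theta,\mathbf c,\mathbf A,\mathbf B)$, whose rank is at most $d+P$. At a generic point, the constant rank theorem shows that an entry is locally determined exactly when its row is spanned by the observed rows.

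Reveal the entries in random order, and let $f_m$ be the probability that entry $m+1$ raises the rank. This is the expected undetermined fraction after $m$ entries, and it is nonincreasing by exchangeability. After $d$ entries, the expected rank is at least $d-n^{-3}$. Hence $(s+1)f_{d+s}\le\sum_{m=d}^{d+s}f_m\le P+1$. ∎

**Proof of Corollary 2.** In (3), replace each chain of channels by $G=\lceil3\log_2n\rceil$ copies, with inner weights $1$ and output weights $1,2,\dots,2^{G-1}$. Choose $\mathcal S$ so that the chain inputs are nonzero and have independent uniform signs. The coefficients $t_{\omega,y}$ are then independent and uniform on $2^G\ge n^3$ values.

If $\Delta_R(\Omega)=0$, the minor from the proof of Theorem 1 is a nonzero polynomial of degree $d\le n^2$. By the Schwartz–Zippel lemma, it vanishes with probability at most $1/n$. So some choice of signs works for all but a fraction $2/n$ of the sets $\Omega$.

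Near this parameter point, the slopes along paths of nonzero weight from $\mathbf E$ to $\mathcal X$ do not change. All other paths have bounded slopes and weights near zero. Hence the finitely many chosen minors stay nonzero almost everywhere in a neighborhood. ∎
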